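# Limits of superhedging duality in illiquid markets without short sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider markets in finite discrete time with a cash account and finitely many risky assets, each of which has its own convex trading cost and cannot be sold short. With at most two risky assets, robust no-arbitrage is shown to be equivalent to the existence of a strictly consistent deflator. With three, it does not imply the existence of any nonzero consistent deflator, even for two periods and bounded bid and ask prices. The dual representation of superhedging costs can fail under robust no-arbitrage already with two risky assets and proportional costs, or with one risky asset and nonlinear costs. For each of these three failures, we determine exactly which deterministic patterns of liquid and illiquid dates allow it.

**Key words:** Illiquidity, short-sales constraints, robust no-arbitrage, superhedging, duality gap

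## 1 Introduction

In finite discrete time, the fundamental theorem of asset pricing survives the introduction of either short-sales constraints or transaction costs. A frictionless market without short sales is arbitrage-free exactly when it has an equivalent supermartingale measure; see Schürger [14], Evstigneev, Schürger and Taksar [3] and the earlier work of Jouini and Kallal [6]. An unconstrained market with proportional costs satisfies the robust no-arbitrage condition exactly when it has a strictly consistent price system; see Schachermayer [13]. In both cases, the claims that can be hedged at no cost form a closed set, and this yields dual formulas for superhedging costs.

Pennanen [11] treats both frictions in one convex model. His fundamental theorem [11, Theorem 14] is for unconstrained markets. With constraints, he derives closedness from robust no-arbitrage and an additional reversibility condition due to Kreher [9]; see [11, Example 11]. When short sales are banned, that condition excludes even a frictionless stock whose price stays constant over one period. Without it, the two classical theorems would have a common extension.

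We determine how far such an extension goes when there is a cash account, trading costs are separable across assets and no risky asset can be sold short. Under robust no-arbitrage, the answer is as follows.

1. With nonlinear costs, the dual representation of superhedging costs can fail for one risky asset.
2. With proportional costs, or more generally in arbitrage-free models, it holds for one risky asset and can fail for two.
3. A strictly consistent deflator exists for one or two risky assets. For three, there may be no nonzero consistent deflator at all.

These thresholds come from a classification that applies to any number of assets. Each failure requires a specific configuration of liquid and illiquid dates, and every deterministic pattern containing that configuration supports a counterexample. The positive results allow random patterns. We also show that separability cannot be dropped from the two-asset theorem, and we correct a remark in [11] on pointed constraint cones.

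Earlier results that combine the two frictions avoid these configurations or their effects. Bayraktar and Burzoni [1] prove superhedging duality under conical constraints when spreads never vanish, and Zhang [15] works on finite trees. Burzoni and Šikić [2, Remark 4.13] observed, in a pointwise setting, that constraints can destroy the relative openness of the sets of admissible shadow prices. For unconstrained markets with proportional costs, Grigoriev [4] showed that plain no-arbitrage gives a consistent price system when there is one risky asset. Kühn and Molitor [10] obtained closedness without the linearity of null strategies used in [8, 13].

Three ideas below come from the unconstrained theory. Enlarging a market along its null strategies is due to Jacka, Berkaoui and Warren [5], whose enlarged market may contain arbitrage. Postponing trades is used in [10]. Revealing an unbounded hedging demand after a position has been taken is the device behind the counterexamples of [13, Section 3], in which robust no-arbitrage fails. The main new step is Lemma 6, a cancellation property which shows when our enlargement creates no arbitrage.

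Section 2 describes the model and Section 3 constructs the enlargement. Sections 4 and 5 treat closedness and the fundamental theorem, each with its counterexamples.

## 2 Superhedging without short sales

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ be a filtered probability space and let $J$ be a finite set of risky assets. There is also an unconstrained cash account with unit price one. Buying $z\in\mathbb R^J$ at time $t$ costs
$$S_t(z)=\sum_{j\in J}S^j_t(z^j),$$
where $S^j_t:\mathbb R\times\Omega\to(-\infty,\infty]$ is an $\mathcal F_t$-measurable convex normal integrand with $S^j_t(0)=0$. This is the form that costs take when each asset has its own limit order book. Relations between random variables are understood almost surely.

A *strategy* is an adapted $\mathbb R^J$-valued process $x$ with $x_{-1}=x_T=0$. It is *long-only* if $x_t\ge0$ for all $t$, and its *gain* is
$$G(x)=-\sum_{t=0}^TS_t(\Delta x_t),\qquad \Delta x_t=x_t-x_{t-1}.$$
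Let $\mathcal M$ be the space of adapted real processes, and let $\mathcal M_+$, $\mathcal M^1$ and $\mathcal M^\infty$ consist of its nonnegative, integrable and bounded elements. As in [11, Example 1], the claim processes that can be superhedged at no cost form the set
$$\mathcal C=\Big\{c\in\mathcal M\ \Big|\ \sum_{t=0}^Tc_t\le G(x)\text{ for some long-only }x\Big\}.$$
The model satisfies (NA) if $\mathcal C\cap\mathcal M_+=\{0\}$.

Given a premium process $p\in\mathcal M^1$, the superhedging cost of $c\in\mathcal M^1$ and its dual value are
$$\pi(c)=\inf\{\alpha\in\mathbb R\mid c-\alpha p\in\mathcal C\},\qquad
\underline\pi(c)=\sup_{y\in\mathcal M^\infty}\{\langle c,y\rangle-\sigma(y)\mid\langle p,y\rangle=1\}.$$
Here $\langle c,y\rangle=E\sum_tc_ty_t$ and $\sigma(y)=\sup\{\langle c,y\rangle\mid c\in\mathcal C\cap\mathcal M^1\}$. The function $\underline\pi$ is lower semicontinuous in the $L^1$-norm, and $\underline\pi\le\pi$. We say that the *dual representation holds* if $\underline\pi=\pi$ on $\mathcal M^1$.

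The asymptotic bid and ask prices are
$$b^j_t=\inf_{n\ge1}\frac{S^j_t(-n)}{-n},\qquad a^j_t=\sup_{n\ge1}\frac{S^j_t(n)}{n}.$$
They may be infinite, and they are the slopes of the recession function $S^\infty_t$. Asset $j$ is *liquid* at $t$ if $b^j_t=a^j_t$, which means that $S^j_t$ is linear. Let $\Lambda_t$ be the random set of liquid assets and put $I_t=J\setminus\Lambda_t$. Define $O^j_t=\{a^j_t\}$ for $j\in\Lambda_t$ and $O^j_t=(b^j_t,a^j_t)$ for $j\in I_t$. By [12, Theorem 13.3], $O^j_t=\operatorname{ri}\operatorname{dom}(S^j_t)^*$.

Adapted $\mathbb R^J$-valued processes $\tilde b\le\tilde a$ define a *bid-ask model*, with costs $\sum_j\max\{\tilde b^j_tz^j,\tilde a^j_tz^j\}$ and long-only strategies.

**Definition 1** *The model satisfies the robust no-arbitrage condition (RNA) if some bid-ask model with $\tilde b^j_t,\tilde a^j_t\in O^j_t$ for all $j$ and $t$ satisfies (NA).*

The definition in [11, Section 4] asks for a sublinear cost process $\tilde S\le S^\infty$, with strict inequality outside the lineality space of $S$, that is arbitrage-free under the constraints. For separable $S$ the two definitions agree. Our bid-ask model is such an $\tilde S$. Conversely, any such $\tilde S$ is dominated by the bid-ask costs with $\tilde a^j_t=\tilde S_t(e_j)$ and $\tilde b^j_t=-\tilde S_t(-e_j)$, where $e_j$ is the $j$th unit vector. For bid-ask models, (RNA) implies (NA).

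Our conditions involve only the pattern $(\Lambda_t)_{t=0}^T$. Let
$$B_t=(\Lambda_0\cup\dots\cup\Lambda_t)\cap(\Lambda_{t+1}\cup\dots\cup\Lambda_T).$$
On a given path, these are the assets that can be held over $(t,t+1]$ by trading at liquid dates only.

**Definition 2** *A path has, at time $t$, an interruption of liquidity*

- *of order one if there is an $i\in B_t\cap I_t$;*
- *of order two if there are distinct $i\in B_t\cap I_t$ and $j\in B_t$;*
- *of order three if there are distinct $i\in B_t\cap I_t$, $j\in B_t$ and $k\in I_t$.*

*Condition $(L_n)$ holds if, almost surely, there is no interruption of order $n$ at any time.*

Clearly $(L_1)\Rightarrow(L_2)\Rightarrow(L_3)$, and $(L_n)$ holds whenever $|J|<n$. Condition $(L_1)$ says that the liquid dates of each asset form a possibly empty interval. It covers frictionless markets, markets whose spreads never vanish and all one-period markets.

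We will use the following special cases of Theorem 8, Proposition 3 and Corollary 5 of [11], in that order.

**Proposition 3**

*(a) Let $R_t\subseteq J$ be adapted random sets, and replace the long-only constraint by $x^j_t\ge0$ for $j\in R_t$. Consider the convex cone of pairs $(w,x)$, where $x$ is such a strategy and $w\in\mathcal M$ satisfies $w_{-1}=w_T=0$ and $\Delta w_t+S^\infty_t(\Delta x_t)\le0$ for all $t$. If this cone is a linear space, then the corresponding set of superhedgeable claims is closed in probability.*

*(b) If $\mathcal C$ is closed in probability and $\pi(0)>-\infty$, then the dual representation holds.*

*(c) In a bid-ask model with integrable prices, every $y\in\mathcal M^\infty$ with $\sigma(y)\le0$ is a nonnegative martingale, and $ys$ is a supermartingale for some adapted $s$ lying between the bid and ask prices.*

## 3 Relaxation of the short-sales constraints

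We assume (RNA) throughout this section. Starting from $\tilde b$ and $\tilde a$ in Definition 1, define componentwise
$$\bar b=\tilde b-\min\{1,(\tilde b-b)/2\},\qquad \bar a=\tilde a+\min\{1,(a-\tilde a)/2\}.$$
These prices lie in $O$, and $\bar b^j_t<\tilde b^j_t\le\tilde a^j_t<\bar a^j_t$ for $j\in I_t$. Let $\bar S$ and $\bar G$ be the costs and gains of the bid-ask model $(\bar b,\bar a)$.

A strategy is *null* if it trades only liquid assets and has zero gain. Null strategies form a linear space. Adding one to another strategy changes neither $G$ nor $\bar G$.

**Lemma 4** *Every long-only strategy with $\bar G(x)\ge0$ is null. There is a long-only null strategy $\bar x$ such that every long-only null strategy $x$ satisfies $x^j_t=0$ on $\{\bar x^j_t=0\}$.*

**Proof.** Let $\tilde G$ be the gain in the model $(\tilde b,\tilde a)$. If $\bar G(x)\ge0$, then $\tilde G(x)\ge\bar G(x)\ge0$, so both gains vanish. Their difference is positive wherever an illiquid asset is traded. Hence $x$ is null.

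Take a maximizing sequence $(x^n)$ for $\sum_{t,j}P(x^j_t>0)$ over long-only null strategies. By the Borel–Cantelli lemma, there are constants $\lambda_n>0$ such that $\bar x=\sum_n\lambda_nx^n$ converges almost surely. Then $\bar x$ is null and attains the supremum. Comparing $\bar x$ with $\bar x+x$ proves the last claim. $\square$

Let $H_t=\{j\mid\bar x^j_t>0\}$. Since $\bar x$ starts and ends at zero and trades only liquid assets,
$$H_t\subseteq B_t.\tag{1}$$
A strategy is *relaxed* if $x^j_t\ge0$ for $j\notin H_t$. Short sales are thus permitted wherever $\bar x$ has a long position. A short position of this kind need not be covered by any multiple of $\bar x$ chosen in advance, so the relaxation could create arbitrage. We will show that under $(L_3)$ it does not.

A *position* at time $t$ is an $\mathcal F_t$-measurable pair $u=(w,z)$ of cash and risky holdings. Write $e_0=(1,0)$ for a unit of cash and $\tau_t(\zeta)=(-\bar S_t(\zeta),\zeta)$ for the effect of a trade $\zeta$. Put $\mathcal F_{T+1}=\mathcal F_T$ and define sets of time-$t$ positions recursively by
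$$\mathcal K_{T+1}=\{(w,0)\mid w\ge0\},$$
$$\mathcal K_t=\{u=(w,z)\mid z+\zeta\ge0\text{ and }u+\tau_t(\zeta)\in\mathcal K_{t+1}\text{ for some }\mathcal F_t\text{-measurable }\zeta\}.$$
These are the positions from which long-only trading can end without debt. By sublinearity of $\bar S$, the set $\mathcal K_t$ contains $e_0$ and is stable under sums and under multiplication by nonnegative $\mathcal F_t$-measurable scalars.

For $t\le T$, write $u\sim_tu'$ if $u-u'=\tau_t(\zeta)$ for an $\mathcal F_t$-measurable $\zeta$ supported on $\Lambda_t$. Membership in $\mathcal K_t$ is invariant under $\sim_t$. The positions of $\bar x$,
$$n_t=(\bar w_t,\bar x_t)=\sum_{r\le t}\tau_r(\Delta\bar x_r),$$
satisfy $n_{-1}=n_T=0$, $n_t\sim_tn_{t-1}$ and $n_t\in\mathcal K_t\cap\mathcal K_{t+1}$. Define
$$\hat{\mathcal K}_t=\{u\mid u+\lambda n_{t-1}\in\mathcal K_t\text{ for some real }\mathcal F_t\text{-measurable }\lambda\}.$$
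This set has the stability and invariance properties of $\mathcal K_t$, and it contains all $\mathcal F_t$-measurable multiples of $n_{t-1}$. In its definition, $\lambda$ can always be increased, and $n_{t-1}$ can be replaced by $n_t$ when $t\le T$.

**Lemma 5** *Let $t\le T$. If $\delta e_0\in\hat{\mathcal K}_t$, then $\delta\ge0$. Moreover, $n_t\sim_t0$ on $\{H_t\cap I_t=\emptyset\}$.*

**Proof.** Choose $\lambda\ge1$ with $\delta e_0+\lambda n_{t-1}\in\mathcal K_t$. Then
$$n_{t-1}-\frac{\delta^-}{\lambda}e_0=1_{\{\delta<0\}}\frac{\delta e_0+\lambda n_{t-1}}{\lambda}+1_{\{\delta\ge0\}}n_{t-1}\in\mathcal K_t.$$
So some long-only strategy agrees with $\bar x$ before $t$ and has $\bar G\ge\delta^-/\lambda$. Lemma 4 gives $\delta^-=0$.

On $\{H_t\cap I_t=\emptyset\}$ we have $n_t\sim_tme_0$ for some $m$. Since $\pm n_t\in\hat{\mathcal K}_t$, the first claim gives $\pm m\ge0$ on that set. $\square$

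Part (a) of the next lemma says that adding a multiple of the null position cannot rescue a long-only position that is not already safe.

**Lemma 6** *Assume (RNA) and $(L_3)$, and let $u=(w,z)$ be a position at time $t$.*

*(a) If $t\le T+1$, $u\in\hat{\mathcal K}_t$ and $z\ge0$, then $u\in\mathcal K_t$.*

*(b) Let $t\le T$ and let $\zeta$ be $\mathcal F_t$-measurable with $z^l+\zeta^l\ge0$ for $l\notin H_t$. If $u+\tau_t(\zeta)\in\hat{\mathcal K}_{t+1}$, then $u\in\hat{\mathcal K}_t$.*

**Proof.** Part (a) holds at $T+1$ because $n_T=0$. Assume that it holds at $t+1$.

To prove (b) at $t$, choose an $\mathcal F_t$-measurable $\mu$ with $z+\zeta+\mu\bar x_t\ge0$. The induction hypothesis gives $u+\tau_t(\zeta)+\mu n_t\in\mathcal K_{t+1}$, so $u+\mu n_t\in\mathcal K_t$.

We now prove (a) at $t$. It suffices to work on each set of a finite $\mathcal F_t$-measurable partition, multiplying all positions and trades by its indicator. We may thus take $H=H_t$ and $I=I_t$ to be constant. If $i\in H\cap I$, then (1) and $(L_3)$ imply that either one of $H\setminus\{i\}$ and $I\setminus\{i\}$ is empty, or they are the same singleton. This leaves four cases.

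*Case 1: $H\cap I=\emptyset$.* By Lemma 5, $n_t\sim_t0$, so $u\in\mathcal K_t$.

*Case 2: $I=\{i\}\subseteq H$.* With $\mu=z^i/\bar x^i_t\ge0$, we have $u\sim_t\mu n_t+\delta e_0$ for some $\delta$. Then $\delta e_0\in\hat{\mathcal K}_t$, so $\delta\ge0$ and $u\in\mathcal K_t$.

For the other two cases, replace $u$ by an equivalent position with $z$ supported on $I$. Since $u\in\hat{\mathcal K}_t$, there is a trade $\zeta$ such that
$$v:=u+\tau_t(\zeta)\in\hat{\mathcal K}_{t+1},\qquad z^l+\zeta^l\ge0\quad\text{for }l\notin H.\tag{2}$$
By the induction hypothesis, it is enough to find a trade $\zeta'$ with
$$u+\tau_t(\zeta')\in\hat{\mathcal K}_{t+1},\qquad z+\zeta'\ge0.\tag{3}$$

We first arrange that $\zeta$ does not sell all the assets in $H$. Let $m=\bar w_t+\bar b_t\cdot\bar x_t$. Selling everything shows that $n_t-me_0\in\mathcal K_t$, so $m\le0$ by Lemma 5. For $\gamma=\min_{l\in H}(\zeta^l)^-/\bar x^l_t$ we have
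$$\tau_t(\zeta+\gamma\bar x_t)=\tau_t(\zeta)+\gamma n_t-\gamma me_0.$$
Hence $\zeta+\gamma\bar x_t$ also satisfies (2). We may therefore assume that $\zeta^l\ge0$ for at least one $l\in H$.

*Case 3: $H=\{i\}\subseteq I$.* Now $\zeta^i\ge0$, and $\zeta'=\zeta$ satisfies (3).

*Case 4: $H=I=\{i,j\}$.* Refining the partition, we may assume $\zeta^j\ge0$. We may also assume $z^i+\zeta^i<0$, since otherwise $\zeta'=\zeta$ works. Split $\zeta=\zeta_I+\zeta_\Lambda$ into its illiquid and liquid parts. By (2), $\zeta_\Lambda\ge0$. Define
$$\ell(\xi)=\frac{\xi^i}{\bar x^i_t}-\frac{\xi^j}{\bar x^j_t},\qquad \ell_0=\ell(z),\qquad \ell_1=\ell(z+\zeta).$$
The sign conditions give $\ell_1<\min\{\ell_0,0\}$. Thus
$$\theta=\frac{\ell_0^+}{\ell_0-\ell_1}\quad\text{and}\quad\rho=\frac{\ell_0^-}{-\ell_1}$$
lie in $[0,1)$, and $\ell(z+\theta\zeta_I)=\rho\ell_1$. Put
$$\zeta'=\theta\zeta_I+\rho\zeta_\Lambda,\qquad v'=u+\tau_t(\zeta').$$
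The components of $z+\zeta'$ other than the $i$th are nonnegative. So is the $i$th, because either $\theta=0$ or $\ell(z+\zeta')=0$.

The risky part of $v'-\rho v$ is supported on $\{i,j\}$ and annihilated by $\ell$, so it is a multiple of $\bar x_t$. Hence
$$v'=\rho v+\mu n_t+\delta e_0$$
for some $\mathcal F_t$-measurable $\mu$ and $\delta$. No component of $\zeta'$ has the opposite sign to the same component of $\zeta-\zeta'$, so $\tau_t(\zeta-\zeta')=v-v'$. Therefore
$$\delta e_0+\tau_t(\zeta-\zeta')=(1-\rho)v-\mu n_t\in\hat{\mathcal K}_{t+1}.$$
Since $\zeta-\zeta'$ is nonnegative outside $H$, part (b) gives $\delta e_0\in\hat{\mathcal K}_t$. By Lemma 5, $\delta\ge0$. Thus $v'\in\hat{\mathcal K}_{t+1}$, which proves (3). $\square$

Let $\mathcal C'$ and $\bar{\mathcal C}'$ be the sets of claims superhedged by relaxed strategies under the costs $S$ and $\bar S$, respectively.

**Proposition 7** *Under (RNA) and $(L_3)$, the sets $\mathcal C'$ and $\bar{\mathcal C}'$ are closed in probability, and $\bar{\mathcal C}'\cap\mathcal M_+=\{0\}$.*

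**Proof.** Let $\mathcal Z$ be the linear space of null strategies with $x^j_t=0$ for $j\notin H_t$. We claim that every relaxed $x$ with $\bar G(x)\ge0$ belongs to $\mathcal Z$. We prove this for strategies that vanish before time $t$, by backward induction on $t$. For $t=T$, the strategy is zero.

Let $x$ vanish before $t<T$. Its final position is in $\mathcal K_{T+1}$, so repeated use of Lemma 6(b) gives $\tau_t(x_t)\in\hat{\mathcal K}_{t+1}$. Choose an $\mathcal F_t$-measurable $\mu\ge1$ with $x_t+\mu\bar x_t\ge0$. By Lemma 6(a),
$$n_{t-1}+\tau_t(\Delta\bar x_t+x_t/\mu)=n_t+\tau_t(x_t)/\mu\in\mathcal K_{t+1}.$$
There is thus a long-only $x'$ that agrees with $\bar x$ before $t$ and has $x'_t=\bar x_t+x_t/\mu$ and $\bar G(x')\ge0$. By Lemma 4, $x'\in\mathcal Z$. The process $h=\mu(x'-\bar x)$ vanishes before $t$, so it is adapted, and it belongs to $\mathcal Z$. Now $x-h$ is relaxed, vanishes before $t+1$ and has the same gain as $x$. By induction $x-h\in\mathcal Z$, and the claim follows.

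The claim gives $\bar{\mathcal C}'\cap\mathcal M_+=\{0\}$. Next, let $(w,x)$ be in the cone of Proposition 3(a), with $R_t=J\setminus H_t$ and with costs $S$ or $\bar S$. Since $\bar S\le S^\infty$, summing the budget inequalities gives $\bar G(x)\ge0$. So $x\in\mathcal Z$, all the inequalities are equalities, and $(-w,-x)$ is in the cone too. Proposition 3(a) gives both closedness statements. $\square$

## 4 Closedness of $\mathcal C$ and duality gaps

Under the stronger conditions below, the relaxation adds no claims at all.

**Theorem 8** *Assume (RNA), and assume either $(L_1)$, or $(L_2)$ together with (NA). Then $\mathcal C$ is closed in probability, and the dual representation holds for every nonzero $p\in\mathcal M^1\cap\mathcal M_+$. In particular, this applies to every bid-ask model with one risky asset that satisfies (RNA).*

**Proof.** By Proposition 7, closedness follows once we show $\mathcal C'\subseteq\mathcal C$.

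Let $A^i_t=\{i\in H_t\cap I_t\}$. Under $(L_1)$ these events are null. Under $(L_2)$ we have $H_t=\{i\}$ on $A^i_t$, and there we put $q_t=-\bar w_t/\bar x^i_t$.

On a given path, call a maximal interval $\{r,\dots,r'-1\}$ of dates at which $A^i_t$ occurs a *run* of $i$. Then $r\ge1$ and $r'\le T$. During the run, $\bar x$ holds only asset $i$ and does not trade it, so $n_t$ and $q_t$ are constant. By maximality, $i$ is liquid at $r'$. It follows that $H_{r'}\cap I_{r'}=\emptyset$, and Lemma 5 gives $n_{r'-1}\sim_{r'}0$. In other words, the price of $i$ at its next liquid date $r'$ equals $q_t$.

For every $\mathcal F_t$-measurable real $\xi$, we have
$$S^i_t(\xi)\ge q_t\xi\quad\text{on }A^i_t.\tag{4}$$
Under $(L_1)$ there is nothing to prove. Otherwise, suppose (4) fails on a set $F\subseteq A^i_t$ of positive probability, $F\in\mathcal F_t$. By convexity, it still fails after $\xi$ is scaled down so that $|\xi|\le\bar x^i_t$ on $F$. Add to $\bar x$ a trade of $1_F\xi$ units of $i$ at time $t$, reversed at the next liquid date of $i$. The resulting strategy is long-only and gains $1_F(q_t\xi-S^i_t(\xi))$, contradicting (NA).

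Now let $x$ be relaxed. Define $x'$ recursively by $x'^i_t=x'^i_{t-1}$ on $A^i_t$ and $x'^i_t=x^i_t$ elsewhere. This postpones all trades of $i$ within a run to the next liquid date. The strategy $x'$ is relaxed, and $G(x')\ge G(x)$ by (4).

Put $\mu_{-1}=0$. On $\{H_t\cap I_t=\emptyset\}$, choose an $\mathcal F_t$-measurable $\mu_t$ with $x'_t+\mu_t\bar x_t\ge0$. Elsewhere put $\mu_t=\mu_{t-1}$. Then $x'+\mu\bar x$ is long-only. Indeed, on $A^i_t$ its $i$th component keeps its previous value, and the other components lie outside $H_t$. By Lemma 5,
$$\Delta(\mu n)_t=\mu_{t-1}\Delta n_t+(\Delta\mu_t)n_t\sim_t0$$
for every $t$. Since $\mu_Tn_T=0$, the strategy $\mu\bar x$ is null. Hence $G(x'+\mu\bar x)\ge G(x)$, which proves $\mathcal C'=\mathcal C$.

By Proposition 3(b), it remains to show that $\pi(0)>-\infty$. Since $\bar a$ and $\bar b$ lie in $O$, the variable
$$\varphi=\sum_{t,j}\max\{(S^j_t)^*(\bar a^j_t),(S^j_t)^*(\bar b^j_t)\}$$
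is finite, and $G\le\bar G+\varphi$ by Fenchel's inequality. If $\pi(0)=-\infty$, then $mp\in\mathcal C$ for all $m\ge1$, so $p-(0,\dots,0,\varphi/m)\in\bar{\mathcal C}'$. Closedness gives $p\in\bar{\mathcal C}'$, contradicting Proposition 7. $\square$

Neither $(L_1)$ nor $(L_2)$ can be weakened as a condition on the pattern. In Examples 9, 10 and 13, $(\Lambda_r)_{r=0}^T$ is an arbitrary deterministic pattern with an interruption of the stated order at time $t$. The assets $i,j,k$ are those of Definition 2, and necessarily $1\le t\le T-1$.

We take $\Omega=\{1,2,\dots\}\times\{-1,1\}$, with coordinates $(N,\varepsilon)$ and $P(N=n,\varepsilon=\pm1)=2^{-n-1}$. The filtration is trivial before $t$, reveals $N$ at $t$ and reveals $\varepsilon$ at $t+1$. In particular, $x_{t-1}$ is deterministic for every strategy. We use $p=(1,0,\dots,0)$ and identify a random variable with the claim that pays it at $T$.

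**Example 9 (Order one)** *There is a model with this pattern and piecewise linear costs that satisfies (RNA) and has $\underline\pi(1)\le0<1=\pi(1)$. Its set $\mathcal C$ is not closed.*

**Proof.** Give each asset the price $2$ when it is liquid, and bid $1$ and ask $4$ when it is not. The only exception is
$$S^i_t(z)=\max\{4z,\ (2+1/N)z,\ z-N-1\},$$
which describes an additional bid for $N$ units at $2+1/N$. The asymptotic bid and ask are still $1$ and $4$, so (RNA) holds with $\tilde a=\tilde b=2$.

All other costs are at least $2z$. Hence every long-only strategy satisfies
$$G(x)\le2\Delta x^i_t-S^i_t(\Delta x^i_t)\le-\Delta x^i_t/N\le x^i_{t-1}/N.$$
As $N$ is unbounded, $\pi(1)=1$.

On the other hand, buy $m$ units of $i$ at a liquid date before $t$. Sell $N$ of them at $t$ if $N\le m$, and sell the rest at a later liquid date. The gain is $1_{\{N\le m\}}$, which tends to $1$ in $L^1$. $\square$

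That model has an arbitrage of limited size, as Theorem 8 requires when $(L_2)$ holds. The next one is arbitrage-free.

**Example 10 (Order two)** *There is a bid-ask model with this pattern and prices in $[1,8]$ that satisfies (RNA) and has $\underline\pi(-\varepsilon)\le1/8<1=\pi(-\varepsilon)$. Its set $\mathcal C$ is not closed.*

**Proof.** Let all mid prices $s^l_r$ equal $4$, except that
$$s^i_r=4-\varepsilon/N,\qquad s^j_r=4+\varepsilon/N\qquad\text{for }r>t.$$
The bid and ask prices are $s^l_r\mp\kappa^l_r$, where $\kappa^l_r=0$ at liquid dates and $\kappa^l_r=2$ at illiquid ones. The only exception is $\kappa^j_t=1/(8N)$ if $j\in I_t$.

Frictionless trading at the mid prices gains $(x^j_t-x^i_t)\varepsilon/N$. This cannot be nonnegative without vanishing, so (RNA) holds. On $\{\varepsilon=-1\}$, a long-only strategy satisfies
$$G(x)\le x^i_t/N-2|\Delta x^i_t|\le x^i_{t-1}/N.$$
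Hence $\pi(-\varepsilon)=1$.

Let $x^m$ be the following strategy. Buy $m$ units each of $i$ and $j$ at their last liquid dates not after $t$. Sell $N$ units of $j$ at $t$ if $N\le m$. Sell what remains of each asset at its first liquid date after $t$. This strategy is long-only, and
$$G(x^m)\ge-(\varepsilon+1/8)1_{\{N\le m\}}.\tag{5}$$
So $\pi(-\varepsilon1_{\{N\le m\}})\le1/8$, and $\underline\pi(-\varepsilon)\le1/8$ by lower semicontinuity. The claim $-\varepsilon-1/8$ is in the closure of $\mathcal C$ but not in $\mathcal C$. $\square$

The remark after [11, Example 11] states that the additional condition of that example holds whenever the constraint cones are pointed. This is incorrect, and closedness can fail in that case. In Example 10, replace the cash account by two long-only assets with constant unit prices $1$ and $-1$, representing a deposit and a loan. Neither $\mathcal C$ nor (RNA) changes, and the constraint set becomes a nonnegative orthant. The statement of [11, Example 11] itself is unaffected.

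## 5 Existence of strictly consistent deflators

The following adapts [11, Definition 13] to the present constraints.

**Definition 11** *A consistent deflator is a nonnegative martingale $y$ such that $ys$ is a supermartingale for some adapted $\mathbb R^J$-valued process $s$ with $b\le s\le a$. It is strictly consistent if $y$ is strictly positive and $s$ can be chosen with $s^j_t\in O^j_t$ for all $j$ and $t$.*

The next theorem requires no integrability, and $S$ and $S^\infty$ may take infinite values.

**Theorem 12** *Assume $(L_3)$, as is always the case when $|J|\le2$. Then (RNA) holds if and only if there is a strictly consistent deflator. In that case, there is a bounded one.*

**Proof.** Assume (RNA). Let $\tilde P$ be the probability measure whose density $\psi$ is proportional to $(1+\sum_t(|\bar a_t|+|\bar b_t|))^{-1}$. Under $\tilde P$, the prices $\bar a$ and $\bar b$ are integrable.

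By Proposition 7, the $\tilde P$-integrable elements of $\bar{\mathcal C}'$ form a norm-closed convex cone. This cone contains all nonpositive integrable claims and no nonzero nonnegative claim. The Kreps–Yan theorem (see e.g. [7]) therefore gives a strictly positive $\tilde y\in\mathcal M^\infty$ whose $\tilde P$-pairing with each element of the cone is nonpositive.

Long-only strategies are relaxed, so Proposition 3(c) applies to $\tilde y$ in the model $(\bar b,\bar a)$. Under $\tilde P$, the process $\tilde y$ is thus a martingale, and $\tilde ys$ is a supermartingale for some $s$ with $\bar b\le s\le\bar a$. This $s$ lies in $O$. Hence $y_t=\tilde y_tE[\psi\mid\mathcal F_t]$ is a bounded strictly consistent deflator under $P$.

Conversely, let $y$ be strictly consistent, with price process $s$. We check Definition 1 with $\tilde a=\tilde b=s$. For long-only $x$, put $V_t=\sum_{r<t}x_r\cdot\Delta s_{r+1}$, so that $V_T$ is the gain at the prices $s$. If $x_{t-1}$ and $V_{t-1}$ are bounded on $F\in\mathcal F_{t-1}$, then
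$$E[1_Fy_tV_t]\le E[1_Fy_{t-1}V_{t-1}].$$
Suppose $V_T\ge0$. Backward induction gives $V_t\ge0$ for all $t$. Forward induction from $V_0=0$ then gives $V_T=0$. $\square$

The proofs of Theorems 8 and 12 use the sets $B_t$ only through (1). Under (RNA), their conclusions thus remain valid if $B_t$ is replaced by $H_t$ in Definition 2. In the present model, the condition of [11, Example 11] is the special case where every $H_t$ is empty.

With two risky assets, a strictly consistent deflator exists under (RNA) even though $\mathcal C$ may fail to be closed. A third asset turns the gap of Example 10 into an approximate arbitrage.

**Example 13 (Order three)** *There is a bid-ask model with this pattern and prices in $[1,8]$ that satisfies (RNA) and whose only consistent deflator is zero. In this model, $\pi(0)=0$ and $\underline\pi(0)=-\infty$.*

**Proof.** Change the prices of asset $k$ in Example 10 as follows. Put $s^k_r=9/2+\varepsilon$ for $r>t$, and put $\kappa^k_r=1/8$ at each of $r=t-1$ and $r=t+1$ at which $k$ is illiquid. We still have $\kappa^i_t=\kappa^k_t=2$.

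To verify (RNA), halve all the spreads. In the resulting model, a long-only strategy gains
$$\tilde G(x)\le(x^j_t-x^i_t)\frac{\varepsilon}{N}+x^k_t\Big(\frac12+\varepsilon\Big)-|\Delta x^i_t|-|\Delta x^k_t|.\tag{6}$$
On $\{\varepsilon=-1\}$, the right side is at most $x^i_{t-1}/N-x^k_{t-1}/2$. If $\tilde G(x)\ge0$, letting $N\to\infty$ gives $x^k_{t-1}=0$. For fixed $N$, the average of the right side of (6) over $\varepsilon$ is then $-x^k_t/2\le0$. Hence $\tilde G(x)=0$. So (RNA) holds, and consequently $\pi(0)=0$.

Add to the strategy $x^m$ of Example 10 one unit of $k$, bought at $t-1$ and sold at $t+1$. By (5), this bounded long-only strategy gains at least
$$g_m=\tfrac18\,1_{\{N\le m\}}+\big(\tfrac14+\varepsilon\big)1_{\{N>m\}}.$$
Let $y$ be a consistent deflator. The gain is no larger than the frictionless gain at the associated price process, so $E[y_Tg_m]\le0$. Since $g_m\to1/8$ boundedly, $Ey_T\le0$ and $y=0$.

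Finally, $\pi(\lambda(g_m-1/8))\le-\lambda/8$ for every $\lambda>0$. Letting $m\to\infty$ and then $\lambda\to\infty$ gives $\underline\pi(0)=-\infty$. $\square$

The simplest instance has $T=2$ and three stocks that are frictionless at times $0$ and $2$ and have spreads at time $1$. By Theorem 12, neither the number of stocks nor the number of periods can be reduced.

Theorems 8 and 12 and Examples 9, 10 and 13 combine into the classification announced in the introduction.

**Corollary 14** *Fix a deterministic pattern $(\Lambda_t)_{t=0}^T$. Consider all models of Section 2, on all filtered probability spaces, that have this pattern and satisfy (RNA).*

*(a) The set $\mathcal C$ is closed in all of them if and only if $(L_1)$ holds.*

*(b) The set $\mathcal C$ is closed in all those satisfying (NA) if and only if $(L_2)$ holds. The same is true for the bid-ask models among them.*

*(c) All of them have a strictly consistent deflator if and only if $(L_3)$ holds. The same is true for the bid-ask models among them.*

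*In (a) and (b), closedness can be replaced by the validity of the dual representation for $p=(1,0,\dots,0)$.*

The last example shows that the two-asset theorem needs separable costs. Here (RNA) is meant in the sense of [11], as recalled after Definition 1. For a cost $S_t(z)=\max_{s\in Z_t}s\cdot z$, consistency means $s_t\in Z_t$.

**Example 15 (Nonseparable costs)** *There is a two-period model with a cash account, two long-only risky assets and polyhedral sublinear costs that satisfies (RNA) and whose only consistent deflator is zero.*

**Proof.** Use the same probability space with $t=1$ and $T=2$. Trading is frictionless at times $0$ and $2$, at prices $(4,4)$ and $(4,9/2+\varepsilon)$. At time $1$, let
$$Z_1=\Big\{\Big(4+\frac{\rho-\theta}{N},\ \frac92+\theta\Big)\ \Big|\ |\rho|\le\frac14,\ |\theta|\le2\Big\}.$$

Halving both bounds gives a compact subset of the interior of $Z_1$, and hence a strictly smaller cost for every nonzero trade. The corresponding gain $\tilde G(x)$ is at most the frictionless gain at any price in the smaller set. Let $x$ be long-only with $\tilde G(x)\ge0$. The choice $(\rho,\theta)=(0,-1)$ gives $\tilde G(x)\le x^1_0/N-x^2_0/2$ on $\{\varepsilon=-1\}$, so $x^2_0=0$. The choice $(0,0)$ then gives $\tilde G(x)\le x^2_1\varepsilon$, so $\tilde G(x)=0$. Thus (RNA) holds.

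Now buy $(m,1)$ at time $0$, sell $(N,1)$ at time $1$ if $N\le m$, and liquidate at time $2$. The sale at time $1$ brings $4N+17/4$. The gain is therefore $1/4$ on $\{N\le m\}$ and $1/2+\varepsilon$ elsewhere. As in Example 13, every consistent deflator vanishes. $\square$
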